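# A short hardness proof for weighted sums of rewards in two concurrent MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract** Concurrent Markov decision processes (MDPs) are controlled by one common stationary policy, which is judged by a weighted sum of discounted rewards. Buchholz and Scheftelowitsch showed that the threshold problem for this sum is NP-hard already for two MDPs, and NP-complete if policies are written with polynomially many bits. We give a simpler proof of this theorem. The reduction has two transition rules, and its correctness is read off from one identity that holds for pure and randomized policies alike. The same identity yields hardness for two MDPs with two actions. We also show that, for an unbounded number of MDPs, the bound on the bits cannot be dropped unless NP = ∃ℝ.

**Keywords** Markov decision processes · Concurrent MDPs · Computational complexity · Satisfiability

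## 1 Introduction

In a Markov decision process (MDP), a controller chooses actions that influence the transitions of a system, and it collects rewards along the way. For the expected discounted reward, an optimal policy can be found by linear programming and needs no randomization (Puterman 2005).

Both properties are lost if one stationary policy has to serve several *scenarios*, each described by its own MDP. Buchholz and Scheftelowitsch (2019) call such MDPs *concurrent* and study the weighted sum of their discounted rewards. Their Theorem 1 states that it is NP-complete to decide whether this sum can reach a given threshold, where all numbers, including the probabilities in the policy, have polynomially many bits. Their reduction needs only two scenarios. Its analytic work goes into showing that randomization does not help on an unsatisfiable formula. In this paper, we arrange the reduction so that this question needs no separate treatment.

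### 1.1 Related work

We group the known hardness proofs by the number of scenarios they use.

*Two scenarios* The closest work is the proof of Buchholz and Scheftelowitsch (2019, Appendix B). From it we take the states for clauses and variables, the choice of a literal by an action, and the use of one MDP for positive and one for negative literals. In that proof, every variable has an auxiliary state, and rewards are earned on a cycle through it. Values are therefore rational functions of the policy. Randomized policies are excluded by computing the critical points of a sum of two such functions.

Raskin and Sankur (2014) and Li (2025) obtain hardness for two scenarios from partition problems. They require a guarantee in each scenario, which differs from a bound on a weighted sum. Bahmani et al. (2026) prove hardness for stationary policies in one MDP with two discount factors. Their reduction from 3-SAT uses two states per clause, three states per variable and specially chosen discount factors.

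*Many scenarios* Steimle et al. (2021) reduce 3-SAT to the weighted finite-horizon problem with one scenario per clause, and show separately that pure policies are optimal there. Related reductions are given by Le Tallec (2007) for the worst case (see Li 2025, Remark 2.2) and by Lutz et al. (2026) for regret. Brown (2022) derives hardness of approximation for finite horizons. The construction with one scenario per clause is short and can be adapted to discounted rewards. However, all these reductions let the number of scenarios grow with the formula, so they do not give the result for two MDPs.

*Partially observable MDPs* We place the threshold at a trivial upper bound, so that it is reached only if a penalty has probability zero. This is a standard device in hardness proofs for partially observable models (Papadimitriou and Tsitsiklis 1987; see also Bovy et al. 2026, Sect. 4.2).

*Policies with real entries* Vlassis et al. (2012) point out that irrational probabilities are an obstacle to membership in NP for stochastic controllers. Bovy et al. (2026) prove completeness for the existential theory of the reals, ∃ℝ, for the worst case over several scenarios with finite-horizon Markovian policies.

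### 1.2 Contribution of the paper

We prove the theorem of Buchholz and Scheftelowitsch under their convention on bits and with the restrictions that their reduction achieves. These are two MDPs, three actions, deterministic transitions, common rewards in $\{0,1\}$, equal weights and any fixed rational discount factor.

The simplification is to charge one penalty for a wrong literal instead of paying a recurring reward for a correct one. The auxiliary states and their cycles disappear, and with them the rational functions, the derivative and the distinction between pure and randomized policies. What remains is a sum of non-negative terms that has to vanish. The hardness proof uses no result other than the NP-hardness of 3-SAT.

The same instances also give hardness for two actions and, with three actions, hardness of approximation.

### 1.3 Structure of the work

Section 2 defines the model. Section 3 contains the complete proof of the main theorem, followed by the two consequences. Section 4 gives an example and Sect. 5 concludes. "Appendix A", on which the proof does not depend, explains why the convention on bits is needed.

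### 1.4 Notation

Vectors and matrices are printed in bold, and $\boldsymbol{I}$ is the identity matrix. We write the truth values *true* and *false* as 1 and 2. A *literal* is then a pair $(x,k)$ of a variable $x$ and a value $k\in\{1,2\}$. An assignment $\beta$ satisfies it if $\beta(x)=k$.

## 2 Basic problem

A set of $K$ concurrent MDPs has a common set $\mathcal{S}$ of $N$ states, common actions $\mathcal{A}=\{1,\ldots,M\}$, an initial distribution $\boldsymbol{\alpha}$ and a discount factor $\gamma\in(0,1)$. MDP $k$ has a stochastic matrix $\boldsymbol{P}_k^a$ for each action $a$ and a vector $\boldsymbol{r}_k$ of non-negative state rewards.

A stationary policy $\boldsymbol{\Pi}$ chooses action $a$ in state $s$ with probability $\boldsymbol{\pi}_s(a)$. It is *pure* if all these probabilities are 0 or 1. Let $\mathcal{P}$ be the set of all stationary policies. In MDP $k$, a policy induces the transition matrix $\boldsymbol{P}_k^{\boldsymbol{\Pi}}(s,s')=\sum_a\boldsymbol{\pi}_s(a)\boldsymbol{P}_k^a(s,s')$ and the *gain*

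$$G_k^{\boldsymbol{\Pi}}=\sum_{t=0}^{\infty}\gamma^t\boldsymbol{\alpha}\left(\boldsymbol{P}_k^{\boldsymbol{\Pi}}\right)^t\boldsymbol{r}_k=\boldsymbol{\alpha}\left(\boldsymbol{I}-\gamma\boldsymbol{P}_k^{\boldsymbol{\Pi}}\right)^{-1}\boldsymbol{r}_k. \tag{1}$$

For a weight vector $\boldsymbol{w}$, we put

$$G^{\boldsymbol{\Pi}}(\boldsymbol{w})=\sum_{k=1}^K\boldsymbol{w}(k)G_k^{\boldsymbol{\Pi}}\quad\text{and}\quad G^*(\boldsymbol{w})=\max_{\boldsymbol{\Pi}\in\mathcal{P}}G^{\boldsymbol{\Pi}}(\boldsymbol{w}).$$

## 3 Computational complexity

We state the problem with the convention on numbers used by Buchholz and Scheftelowitsch (2019, Sect. 3.1).

**Definition 1** (Decision problem) The input consists of concurrent MDPs, a weight vector $\boldsymbol{w}$ and a threshold $g$. The question is whether some stationary policy $\boldsymbol{\Pi}$ satisfies $G^{\boldsymbol{\Pi}}(\boldsymbol{w})\ge g$. All numbers, including the entries of $\boldsymbol{\Pi}$, are rationals with $\mathcal{O}(NMK)$ bits.

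Membership in NP follows, as in their paper, by guessing the policy, which has polynomial size. By (1), it is evaluated by solving $K$ non-singular rational linear systems. Gaussian elimination does this in polynomial time (Edmonds 1967).

**Theorem 1** *The problem of Definition 1 is NP-complete. For every fixed rational $\gamma\in(0,1)$, it is NP-hard even for two MDPs with three actions, deterministic transitions, equal weights and a common reward vector with entries in $\{0,1\}$. Hardness also holds if only pure policies, or all policies in $\mathcal{P}$, are admitted.*

*Proof* It remains to show hardness. We reduce from 3-SAT (Garey and Johnson 1979). Consider a formula with $m\ge1$ clauses of $M=3$ literals each, and let $(x_{C,a},k_{C,a})$ be the $a$th literal of clause $C$.

The states are the clauses, the variables, a penalty state $\bot$ and a sink $\top$. The reward is 0 in $\bot$ and 1 in every other state. In MDP $k\in\{1,2\}$, action $a\in\{1,\ldots,M\}$ leads

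- from a clause $C$ to the variable $x_{C,a}$ if $k_{C,a}=k$,
- from a variable to $\bot$ if $a\ne k$.

In all other cases, including the states $\bot$ and $\top$, it leads to $\top$. The initial distribution is uniform on the clauses, $\boldsymbol{w}=(1/2,1/2)$ and $g=1/(1-\gamma)$. The instance is built in polynomial time, and its numbers have $\mathcal{O}(\log m)$ bits.

A run collects the discounted reward $1/(1-\gamma)$ unless it visits $\bot$. This can happen only at time 2, along a path $C\to x_{C,a}\to\bot$, and it costs $\gamma^2$. Action $a$ in $C$ leads to a variable in exactly one MDP, namely $k_{C,a}$. There the next state is $\bot$ with probability $1-\boldsymbol{\pi}_{x_{C,a}}(k_{C,a})$. Hence, for every $\boldsymbol{\Pi}\in\mathcal{P}$,

$$G^{\boldsymbol{\Pi}}(\boldsymbol{w})=\frac{1}{1-\gamma}-\frac{\gamma^2}{2m}\sum_{C}\sum_{a=1}^{M}\boldsymbol{\pi}_C(a)\Bigl(1-\boldsymbol{\pi}_{x_{C,a}}(k_{C,a})\Bigr). \tag{2}$$

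All terms of the sum are non-negative, so $\boldsymbol{\Pi}$ reaches $g$ if and only if they all vanish.

If $\beta$ satisfies the formula, choose action $\beta(x)$ in each variable $x$, the position of a satisfied literal in each clause, and action 1 elsewhere. For this pure policy, all terms vanish.

Conversely, suppose that all terms vanish for some $\boldsymbol{\Pi}\in\mathcal{P}$. Put $\beta(x)=1$ if $\boldsymbol{\pi}_x(1)=1$, and $\beta(x)=2$ otherwise. Every clause $C$ has an action $a$ with $\boldsymbol{\pi}_C(a)>0$. Then $\boldsymbol{\pi}_{x_{C,a}}(k_{C,a})=1$, so $\beta$ satisfies the $a$th literal of $C$. □

### 3.1 Two actions and approximation

The construction and identity (2) are valid for every clause length $M\ge2$. They also determine the optimal gain.

**Theorem 2** *Consider a formula with $m\ge1$ clauses of $M\ge2$ literals each, and let $u$ be the least number of clauses violated by an assignment. For the MDPs constructed above,*

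$$G^*(\boldsymbol{w})=\frac{1}{1-\gamma}-\frac{\gamma^2u}{2m},$$

*and a pure policy attains this value.*

*Proof* Given $\boldsymbol{\Pi}$, draw a random assignment with $\beta(x)=1$ with probability $\boldsymbol{\pi}_x(1)$, and $\beta(x)=2$ otherwise. A literal $(x,k)$ is satisfied with probability at least $\boldsymbol{\pi}_x(k)$. Thus, for all $C$ and $a$,

$$1-\boldsymbol{\pi}_{x_{C,a}}(k_{C,a})\ \ge\ \Pr(\beta\text{ violates }C).$$

The double sum in (2) is therefore at least the expected number of violated clauses, which is at least $u$. It equals $u$ for a pure policy that follows a best assignment and selects a satisfied literal in every clause that has one. □

We combine this with two known results. For $M=2$, it is NP-hard to decide whether $u\le t$ for a given $t\in\{0,\ldots,m\}$ (Garey et al. 1976; in a clause with one literal, we repeat that literal). For $M=3$ and every fixed $\varepsilon\in(0,1/8)$, it is NP-hard to distinguish $u=0$ from $u\ge(1/8-\varepsilon)m$ (Håstad 2001).

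**Corollary 1** *Fix a rational $\gamma\in(0,1)$. Consider two MDPs with deterministic transitions, equal weights and common rewards in $\{0,1\}$.*

1. *With two actions, the problem of Definition 1 is NP-complete.*
2. *With three actions and any fixed $\delta\in(0,\gamma^2/16)$, it is NP-hard to distinguish $G^*(\boldsymbol{w})=1/(1-\gamma)$ from $G^*(\boldsymbol{w})\le1/(1-\gamma)-\delta$.*

*Proof* Apply Theorem 2. For the first statement, take $g=1/(1-\gamma)-\gamma^2t/(2m)$. For the second, take $\varepsilon=1/8-2\delta/\gamma^2$. □

With one MDP or one action, the problem is solvable in polynomial time. Neither number in the first statement can therefore be lowered unless P = NP.

## 4 Example

Take $M=2$ and the clauses $C=x\vee y$ and $D=\neg x\vee\neg y$. Table 1 lists the transitions.

**Table 1** Successor states in the example

| State | MDP 1, action 1 | MDP 1, action 2 | MDP 2, action 1 | MDP 2, action 2 |
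|---|---|---|---|---|
| $C$ | $x$ | $y$ | $\top$ | $\top$ |
| $D$ | $\top$ | $\top$ | $x$ | $y$ |
| $x$, $y$ | $\top$ | $\bot$ | $\bot$ | $\top$ |
| $\bot$, $\top$ | $\top$ | $\top$ | $\top$ | $\top$ |

With $p_s=\boldsymbol{\pi}_s(1)$, identity (2) reads

$$G^{\boldsymbol{\Pi}}(\boldsymbol{w})=\frac1{1-\gamma}-\frac{\gamma^2}{4}\Bigl(p_C(1-p_x)+(1-p_C)(1-p_y)+p_Dp_x+(1-p_D)p_y\Bigr).$$

The bracket vanishes exactly if $(p_C,p_D,p_x,p_y)$ is $(1,0,1,0)$ or $(0,1,0,1)$. These points correspond to the two satisfying assignments.

## 5 Conclusions

The hardness of two concurrent MDPs arises within two steps. A clause names a literal, and the scenario that matches its sign checks the variable. If a failed check incurs a single penalty, the loss is a sum of non-negative bilinear terms, and randomized policies need no argument of their own.

*Future work* The reduction in "Appendix A" uses a growing number of MDPs. We do not know whether the problem with real policies is ∃ℝ-hard for two MDPs.

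## Appendix A: Policies with real entries

The class ∃ℝ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP.

We use the problem ETR-INV. Given variables $x_1,\ldots,x_n$ and equations of the forms $x=1$, $x+y=z$ and $xy=1$ among them, it asks for a solution in $[1/2,2]^n$. This problem is ∃ℝ-complete (Abrahamsen et al. 2017, Theorem 7). Representing a polynomial by one path per monomial, as we do below, is a known technique for parametric Markov chains (see Junges et al. 2021).

**Theorem 3** *If Definition 1 admits all policies in $\mathcal{P}$ and $K$ is part of the input, the problem is ∃ℝ-complete. In particular, this version is in NP if and only if NP = ∃ℝ.*

*Proof* For membership, take the policy and vectors $\boldsymbol{v}_1,\ldots,\boldsymbol{v}_K$ as unknowns. The conditions $\boldsymbol{\Pi}\in\mathcal{P}$, $(\boldsymbol{I}-\gamma\boldsymbol{P}_k^{\boldsymbol{\Pi}})\boldsymbol{v}_k=\boldsymbol{r}_k$ and $\sum_k\boldsymbol{w}(k)\boldsymbol{\alpha}\boldsymbol{v}_k\ge g$ are polynomial.

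For hardness, take an instance of ETR-INV with $\ell\ge1$ equations, and replace any equation $xx=1$ by $x=1$. Each equation now reads $q_j=0$, where $q_j$ is a sum of at most three terms. Up to sign, each term is a possibly empty product of distinct variables. Expanding without collecting terms gives

$$F(\boldsymbol{x}):=\frac{\sum_{j=1}^{\ell}q_j(\boldsymbol{x})^2}{x_1\cdots x_n}=\sum_{k=1}^Kc_k\prod_{i=1}^nx_i^{e_{k,i}}$$

with $K\le9\ell$, $c_k\in\{-1,1\}$ and $e_{k,i}\in\{-1,0,1\}$. On $[1/2,2]^n$, the function $F$ is non-negative and vanishes exactly at the solutions.

We build one MDP for each $k$, with states $1,\ldots,n+1,\top$ and two actions. The initial state is 1, all weights are $1/K$, and $\gamma=9/10$. In MDP $k$, the reward is $1-c_k$ in state $n+1$ and 1 elsewhere. Table 2 gives the transitions from a state $i\le n$. All remaining probability, including that of the states $n+1$ and $\top$, goes to $\top$.

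**Table 2** Transition probabilities from state $i\le n$ in MDP $k$

| $e_{k,i}$ | Action 1 | Action 2 |
|---|---|---|
| $1$ | $2/3$ to $i+1$ | $1/6$ to $i+1$ |
| $0$ | $1/3$ to $i+1$ | $1/3$ to $i+1$ |
| $-1$ | $1/6$ to $i+1$ | $1/6$ to $i+1$ and $5/6$ to $i$ |

For a policy, put $x_i=(1+3\boldsymbol{\pi}_i(1))/2$. As the policy varies, $\boldsymbol{x}$ ranges over all of $[1/2,2]^n$. Let $h_k(i)$ be the expected discounted number of visits to state $n+1$ in MDP $k$ when starting from $i$. Then $h_k(n+1)=1$ and

$$h_k(i)=\frac{\gamma}{3}\,x_i^{e_{k,i}}\,h_k(i+1). \tag{3}$$

Indeed, in the first two rows of Table 2, the probability of moving to $i+1$ is $x_i/3$ and $1/3$, respectively. In the third row,

$$h_k(i)=\frac{\gamma}{6}h_k(i+1)+\frac34\bigl(1-\boldsymbol{\pi}_i(1)\bigr)h_k(i),$$

and (3) follows from $1-\frac34(1-\boldsymbol{\pi}_i(1))=x_i/2$.

Since $G_k^{\boldsymbol{\Pi}}=10-c_kh_k(1)$, we obtain

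$$G^{\boldsymbol{\Pi}}(\boldsymbol{w})=10-\frac1K\left(\frac{3}{10}\right)^nF(\boldsymbol{x}).$$

Thus the threshold $g=10$ can be reached if and only if the equations have a solution in $[1/2,2]^n$. □
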